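\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}

\newcommand{\chan}{\mathfrak{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\RHK}{\mathcal{R}_{\mathrm{HK}}}
\newcommand{\Rcoh}{\mathcal{R}_{\mathrm{coh}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ketbra}[1]{\ket{#1}\bra{#1}}

\title{{\bf Enlarging the Han-Kobayashi inner bound for interference
channels with quantum inputs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sending classical messages over a finite dimensional memoryless
quantum interference channel with two senders, two receivers and no shared
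entanglement. Sen proved that the Han-Kobayashi inner bound is achievable
when the inputs are classical, and hence when quantum inputs are restricted
to product states. We prove a single-letter inner bound for arbitrary quantum
inputs, called the coherent Han-Kobayashi region. It gives the common message
of each sender a quantum auxiliary system besides the usual random variable,
and replaces each output entropy by a minimum of at most four entropies. The
new region always contains the Han-Kobayashi region, and equals it when the
inputs are classical.

With quantum inputs it can be much larger. We show that it is the capacity
region of a class of channels that we call cross-modulated. This class
contains channels on which no finite-letter extension of the Han-Kobayashi
region is optimal. Moreover, for every $k$ and all $c, \epsilon > 0$, we give
an explicit channel whose coherent region and capacity region both equal
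$[0,c]^2$, whereas codewords that are products over blocks of $k$ channel
uses achieve rates at most $\epsilon$. In particular, the $k$-letter
Han-Kobayashi region of that channel lies in $[0,\epsilon]^2$.
\end{abstract}

\section{Introduction}
In a classical interference channel, a sender can reduce the harm she does
to the unintended receiver by making part of her signal decodable by him. She
arranges her codewords in clouds. The unintended receiver identifies the
cloud, and treats only the position inside the cloud as noise. This strategy
leads to the inner bound of Han and Kobayashi~\cite{hk}, which has an
equivalent form due to Chong, Motani and Garg~\cite{cmgg}. The bound is
single-letter, that is, it involves entropies of just one use of the channel.

Fawzi et al.~\cite{fhssw} asked whether the same bound holds for interference
channels with classical inputs and quantum outputs, called ccqq-ICs.
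Sen~\cite{sen:seq} proved that it does, using a sequential decoder. Hirche,
Morgan and Wilde~\cite{hmw} later reached the same region with polar codes.
Sen~\cite{sen:inner} obtained a one-shot version from a general simultaneous
decoder; see Wilde~\cite{wilde} for a recent account of such decoders. If the
channel has quantum inputs, one applies these results after fixing a set of
signal states for each sender, so that every codeword is a product state. As
far as we know, this gives the best published general single-letter inner
bound for the unassisted quantum interference channel. One can also fix
signal states on blocks of $k$ channel uses. Such multi-letter extensions can
help even classically~\cite{nxy}. They approach the capacity region as $k$
grows, but so does simply treating interference as noise~\cite{ahlswede}, and
the optimisation involved grows exponentially with $k$.

A sender with a quantum input has a second way to help the unintended
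receiver. She can entangle her inputs, so that what reaches him has less
entropy than its parts. Czekaj and Horodecki~\cite{ch} found that
entanglement across two uses of a multiple access channel can raise the rate
of another sender. Czekaj~\cite{czekaj} found such gains even when product
inputs give arbitrarily small rates. Karumanchi et al.~\cite{kmwy} gave a
multi-letter formula and further examples for the case where the second
sender only helps. These examples suggest that the Han-Kobayashi bound lacks
an ingredient, and it is natural to ask if the ingredient has a single-letter
description.

Our main result, Theorem~\ref{thm:main}, supplies one. We attach a quantum
system $K_i$, possibly entangled with the channel input, to the common random
variable $U_i$ of sender~$i$. Whenever an output entropy in the
Chong-Motani-Garg inequalities is conditioned on $U_i$, we adjoin $K_i$ to
the output if this makes the entropy smaller. We prove that the resulting
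\emph{coherent Han-Kobayashi region} is achievable for every finite
dimensional interference channel. Sen's inner bound is the case where $K_1$
and $K_2$ are trivial. For classical inputs the two regions coincide, so the
improvement concerns quantum inputs only.

Next, we prove a matching converse for \emph{cross-modulated} channels
(Theorem~\ref{thm:capacity}). In such a channel the quantum signal of each
sender is partially measured. Her own receiver gets a noisy version of the
outcome. The other receiver gets the outcome and the remaining quantum
system, after the other sender has acted on that system with a group element.
We give a simple channel in this class on which the $k$-letter Han-Kobayashi
region is suboptimal for every $k$ (Theorem~\ref{thm:finite}).

Lastly, we show that the improvement is unbounded, both as a difference and
as a ratio (Theorem~\ref{thm:gap}). For each odd prime $d$ we give a channel
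on which the coherent region allows $\frac{1}{2}\log d$ bits per sender, while
the Han-Kobayashi region allows at most half a bit. For any given $k$, another
choice of parameters makes the coherent rates arbitrarily large and the
$k$-letter rates arbitrarily small. These upper bounds hold for all codes
whose codewords are products over blocks of $k$ uses. Thus no inner bound for
ccqq-ICs, applied to signal states on $k$ uses, can replace our region.

Our achievability proof combines Sen's theorem with the min-cut formula for
the entanglement of assistance, due to Smolin, Verstraete and
Winter~\cite{svw} and Horodecki, Oppenheim and Winter~\cite{how}. The closest
earlier coding result that we know of is the work of Yard, Hayden and
Devetak~\cite{yhd} on sending classical and quantum information together over
a multiple access channel. We explain the connection after
Theorem~\ref{thm:main}.

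\subsection{Organisation of the paper}
Section~\ref{sec:prelim} recalls Sen's theorem and proves the entropy
formulas that we need. Section~\ref{sec:main} defines the coherent region and
shows that it is achievable. Section~\ref{sec:capacity} treats
cross-modulated channels, and Section~\ref{sec:gap} proves the unbounded gap.
Section~\ref{sec:discussion} lists some open problems.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Channels and codes}
All Hilbert spaces are finite dimensional, all alphabets are finite, and
logarithms are to base two. We write $H(B|C)$ and $I(A:B|C)$ for conditional
entropy and mutual information, $\rho^B$ for a marginal of $\rho$, and $B^n$
for $n$ copies of $B$. Apart from concavity and strong subadditivity, we use
the fact that $H(K|B) \geq 0$ for a state that is separable between $K$ and
$B$. Throughout, $i \in \{1,2\}$ denotes a sender or receiver and $j := 3-i$
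denotes the other one. The Weyl operators on $\mathbb{C}^d$ are defined by
$P(a,b)\ket{l} := \omega^{bl}\ket{l+a}$, where $a,b,l \in \mathbb{Z}_d$ and
$\omega$ is a primitive $d$th root of unity.

An interference channel is a completely positive trace preserving map $\chan$
from $A_1A_2$ to $B_1B_2$. An input is classical if the channel begins by
measuring it in a fixed basis. In a code of length $n$, sender~$i$ assigns a
state on $A_i^n$ to each of at least $2^{nR_i}$ messages. The messages
$M_1, M_2$ are uniform and independent, and receiver~$i$ measures $B_i^n$ to
guess $M_i$. The capacity region $\cC$ is the closure of the set of pairs
$(R_1,R_2)$ for which the average error probability can be made to vanish as
$n \to \infty$. It is convex by time sharing. By Fano's inequality and the
Holevo bound, codes with vanishing error satisfy
\begin{equation}
\label{eq:fano}
nR_i \leq I(M_i : B_i^n) + o(n) \leq I(M_i : B_i^n | M_j) + o(n).
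\end{equation}

Call a code \emph{$k$-product} if each codeword is a tensor product of states
on consecutive blocks of $k$ channel uses. Let $\cC_k \subseteq \cC$ be the
capacity region for such codes. Define $\chi_k := \sup I(X : B_1^k)$, where
sender~1 uses any ensemble of states on $A_1^k$, labelled by $X$, and
sender~2 uses any fixed state on $A_2^k$.
\begin{lemma}
\label{lem:product}
Every $(R_1,R_2) \in \cC_k$ satisfies $R_1 \leq \chi_k/k$.
\end{lemma}
\begin{proof}
Write $I(M_1 : B_1^n | M_2) = H(B_1^n|M_2) - H(B_1^n|M_1M_2)$. The first term
is subadditive over the $n/k$ blocks. The second is additive, because the
output is a product over blocks once both messages are fixed. Each block
therefore contributes at most $\chi_k$, and (\ref{eq:fano}) gives the claim.
\end{proof}

\subsection{The Han-Kobayashi inner bound}
The following is the main theorem of~\cite[Section~5]{sen:seq}; see
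also~\cite[Section~5]{sen:inner}.
\begin{fact}
\label{fact:sen}
Consider a ccqq-IC $(x_1,x_2) \mapsto \rho_{x_1x_2}^{B_1B_2}$ and a
distribution $p(q)\,p(u_1,x_1|q)\,p(u_2,x_2|q)$. Suppose that the nonnegative
numbers $R_{1c}, R_{1p}, R_{2c}, R_{2p}$ satisfy, for $i = 1,2$,
\begin{equation}
\label{eq:cmg}
\begin{aligned}
R_{ip} &\leq I(X_i : B_i | U_iU_jQ), &
R_{ic} + R_{ip} &\leq I(X_i : B_i | U_jQ), \\
R_{ip} + R_{jc} &\leq I(X_iU_j : B_i | U_iQ), \quad &
R_{ic} + R_{ip} + R_{jc} &\leq I(X_iU_j : B_i | Q).
\end{aligned}
\end{equation}
Then $(R_{1c} + R_{1p},\, R_{2c} + R_{2p})$ lies in the capacity region.
\end{fact}
The subscripts $c$ and $p$ refer to the common and personal parts of a
message. Sen writes strict inequalities. The closed form follows as usual by
shrinking the rates, since an inequality in which all rates are zero
corresponds to an error event that cannot occur.

A channel with quantum inputs becomes a ccqq-IC once each sender fixes
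finitely many signal states. Its Han-Kobayashi region $\RHK$ is the closed
convex hull of the pairs given by Fact~\ref{fact:sen}, over all signal states
and distributions. The $k$-letter Han-Kobayashi region is
$\frac{1}{k}\RHK(\chan^{\otimes k})$, and it is contained in $\cC_k$.

\subsection{Entropies after a random measurement}
In dimension $D$, the average of $\ketbra{g}^{\otimes 2}$ over uniformly
random unit vectors $\ket{g}$ is $(\id + \mathrm{SWAP})/(D(D+1))$. By
Carath\'eodory's theorem there are finitely many unit vectors $\ket{g_f}$ and
probabilities $w_f$ such that
\begin{equation}
\label{eq:design}
\sum_f w_f \ketbra{g_f}^{\otimes 2} = \frac{\id + \mathrm{SWAP}}{D(D+1)}.
\end{equation}
A partial trace shows that the operators $D w_f \ketbra{g_f}$ sum to $\id$.
We fix one such measurement in every dimension and call it the \emph{design
measurement}.

The next two lemmas are forms of the min-cut formula of~\cite{svw,how}; see
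also~\cite{dh,cw}. We need a single choice of measurements to work for many
entropies at once, so we include proofs.
\begin{lemma}
\label{lem:one}
Let $\rho^{BCK}$ be a state in which $C$ is classical. Let $F$ be the outcome
of the design measurement on the system $K^n$ of $\rho^{\otimes n}$. Then
\[
\lim_{n \to \infty} \frac{1}{n} H(B^n | C^nF) = \min\{H(B|C),\, H(BK|C)\}.
\]
\end{lemma}
\begin{proof}
Suppose first that $C$ is trivial. Let $\ket{\psi}^{BKE}$ purify $\rho$, and
put $e := \min\{H(B), H(E)\}$. Note that $H(E) = H(BK)$. Every outcome leaves
a pure state on $B^nE^n$, so $H(B^n|F) = H(E^n|F) \leq ne$.

For the lower bound, consider any pure state $\xi$ on $B^nK^nE^n$. Let $D$ be
the dimension of $K^n$, and set
$\sigma_f := D \Tr_{E^n} \bra{g_f}\xi\ket{g_f}$ and $t_f := \Tr \sigma_f$.
Outcome $f$ has probability $w_ft_f$ and leaves $\sigma_f/t_f$ on $B^n$.
Hence
\[
H(B^n|F)_\xi = \sum_f w_f t_f \log t_f
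 - \sum_f w_f \Tr[\sigma_f \log \sigma_f]
\;\geq\; -\log \sum_f w_f \Tr[\sigma_f^2].
\]
Here the first sum is nonnegative, because $t \log t$ is convex and
$\sum_f w_ft_f = 1$. For the second sum we applied concavity of the logarithm
with the probability weights $w_f\mu_{fl}$, where $\mu_{fl}$ are the
eigenvalues of $\sigma_f$. By (\ref{eq:design}),
\[
\sum_f w_f \Tr[\sigma_f^2]
= \frac{D}{D+1}\left(\Tr[(\xi^{B^n})^2] + \Tr[(\xi^{B^nK^n})^2]\right).
\]
Since $\xi^{B^nK^n}$ and $\xi^{E^n}$ have the same nonzero eigenvalues,
\begin{equation}
\label{eq:oneshot}
H(B^n|F)_\xi \geq
-\log\left(\|\xi^{B^n}\|_\infty + \|\xi^{E^n}\|_\infty\right).
\end{equation}

Fix $\delta > 0$. Let $\Pi_B$ project onto the eigenvectors of
$(\psi^B)^{\otimes n}$ with eigenvalue at most $2^{-n(e-\delta)}$, and define
$\Pi_E$ likewise. By the law of large numbers,
$\pi_n := \|\Pi_B\Pi_E\ket{\psi}^{\otimes n}\|^2$ tends to one. Take
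$\ket{\xi} := \pi_n^{-1/2}\,\Pi_B\Pi_E\ket{\psi}^{\otimes n}$. Then
$\xi^{B^n} \leq \pi_n^{-1}\,\Pi_B(\psi^B)^{\otimes n}\Pi_B$, and similarly for
$E^n$. So both norms in (\ref{eq:oneshot}) are at most
$2^{-n(e-\delta)}/\pi_n$.

Measuring one side of a bipartite pure state does not increase its
entanglement entropy on average, by concavity of the entropy of the other
side. Apply this, for each outcome $f$ on $\psi^{\otimes n}$, to the
measurements $\{\Pi_B, \id - \Pi_B\}$ and $\{\Pi_E, \id - \Pi_E\}$. They
commute with the measurement of $K^n$. Keeping only the branch in which both
projections succeed, we get
\[
H(B^n|F)_{\psi^{\otimes n}} \geq \pi_n H(B^n|F)_\xi
\geq \pi_n\left(n(e-\delta) - 1 + \log \pi_n\right).
\]
As $\delta$ is arbitrary, this settles the case of trivial $C$.

In general, $H(B^n|C^nF) = H(B^nC^n|F) - H(C^n|F)$. Apply the case just proved
to both terms. The limit is $\min\{H(BC), H(BCK)\} - \min\{H(C), H(CK)\}$, and
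the last minimum equals $H(C)$ because $C$ is classical.
\end{proof}

With two auxiliary systems, we measure them at different block lengths. This
avoids any need for simultaneous typicality on overlapping systems. For
$S \subseteq \{1,2\}$, write $K_S$ for the systems $K_l$ with $l \in S$, and
define $F_S$ in the same way.
\begin{lemma}
\label{lem:two}
Let $\rho$ be a state on $K_1$, $K_2$ and some further systems. Fix finitely
many pairs $(B,C)$, where $B$ and $C$ are disjoint collections of the further
systems and $C$ is classical. For every $\delta > 0$ there are an integer $N$
and separate measurements on the systems $K_1^N$ and $K_2^N$ of
$\rho^{\otimes N}$, with outcomes $F_1$ and $F_2$ in finite sets, such that
for each of the pairs and each $T \subseteq \{1,2\}$,
\[
\left|\frac{1}{N} H(B^N | C^NF_T)
 - \min_{S \subseteq T} H(BK_S | C)\right| \leq \delta.
\]
\end{lemma}
\begin{proof}
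Let $\sigma$ be the state obtained from $\rho^{\otimes m}$ by the design
measurement on $K_1^m$, with outcome $F$. By Lemma~\ref{lem:one} we can fix
$m$ so that, for each pair and for both $B' = B$ and $B' = BK_2$,
\begin{equation}
\label{eq:levelone}
\left|\frac{1}{m} H(B'^m | C^mF)_\sigma
 - \min\{H(B'|C),\, H(B'K_1|C)\}\right| \leq \frac{\delta}{2}.
\end{equation}
Now take $n$ copies of $\sigma$. Set $N := mn$ and $F_1 := F^n$, and let $F_2$
be the outcome of the design measurement on the whole of $K_2^N$.

Ignoring an outcome is the same as tracing out the measured system. So the
case $T = \emptyset$ holds exactly, and the case $T = \{1\}$ is
(\ref{eq:levelone}). The case $T = \{2\}$ holds for large $n$ by
Lemma~\ref{lem:one}. For $T = \{1,2\}$, apply Lemma~\ref{lem:one} to $\sigma$
with the classical system $C^mF$. This gives
\[
\lim_{n \to \infty} \frac{1}{N} H(B^N | C^NF_1F_2)
= \frac{1}{m}\min\{H(B^m|C^mF)_\sigma,\, H(B^mK_2^m|C^mF)_\sigma\}.
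\]
By (\ref{eq:levelone}) the right hand side is within $\delta/2$ of
$\min_{S \subseteq \{1,2\}} H(BK_S|C)$. There are finitely many conditions, so
one large $n$ satisfies them all.
\end{proof}

\section{The coherent Han-Kobayashi inner bound}
\label{sec:main}
Let $\chan$ be any interference channel from $A_1A_2$ to $B_1B_2$. Choose a
distribution $p(q)\,p(u_1,x_1|q)\,p(u_2,x_2|q)$, auxiliary quantum systems
$K_1$ and $K_2$, and states $\phi_{qu_ix_i}^{K_iA_i}$. These choices define
\begin{equation}
\label{eq:state}
\begin{aligned}
\rho := \sum_{q,u_1,x_1,u_2,x_2} & p(q)\,p(u_1,x_1|q)\,p(u_2,x_2|q)\,
\ketbra{q,u_1,x_1,u_2,x_2} \\
& \otimes (\mathrm{id}^{K_1K_2} \otimes \chan)
\left(\phi_{qu_1x_1}^{K_1A_1} \otimes \phi_{qu_2x_2}^{K_2A_2}\right).
\end{aligned}
\end{equation}
For a list $C$ of registers taken from $U_1, U_2, X_1, X_2$, let
\[
h_i(C) := \min_{S} H(B_iK_S | CQ)_\rho,
\]
where $S$ ranges over the subsets of $\{l : U_l \mbox{ is in the list } C\}$.
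A listed register $U_l$ counts here even if it is a constant. For example,
$h_1(\emptyset) = H(B_1|Q)$ and
$h_1(U_2) = \min\{H(B_1|U_2Q),\, H(B_1K_2|U_2Q)\}$. Consider nonnegative rates
satisfying, for $i = 1,2$,
\begin{equation}
\label{eq:coh}
\begin{aligned}
R_{ip} &\leq h_i(U_iU_j) - h_i(U_iU_jX_i), \\
R_{ic} + R_{ip} &\leq h_i(U_j) - h_i(U_iU_jX_i), \\
R_{ip} + R_{jc} &\leq h_i(U_i) - h_i(U_iU_jX_i), \\
R_{ic} + R_{ip} + R_{jc} &\leq h_i(\emptyset) - h_i(U_iU_jX_i).
\end{aligned}
\end{equation}
The \emph{coherent Han-Kobayashi region} $\Rcoh$ is the closed convex hull of
the pairs $(R_{1c} + R_{1p},\, R_{2c} + R_{2p})$ obtained in this way, over
all states of the form (\ref{eq:state}). If $K_1$ and $K_2$ are one
dimensional, then (\ref{eq:coh}) is (\ref{eq:cmg}) for the ccqq-IC with input
letters $(q,u_i,x_i)$. Such choices give exactly $\RHK$, so
$\RHK \subseteq \Rcoh$. We now prove that $\Rcoh \subseteq \cC$.

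Fix $\rho$, rates satisfying (\ref{eq:coh}), and $\delta > 0$. Apply
Lemma~\ref{lem:two} to the ten pairs $(B_i, CQ)$ that occur in
(\ref{eq:coh}). We obtain a block length $N$ and outcomes $F_1, F_2$. Define
\[
Q' := Q^N, \qquad U'_i := (U_i^N, F_i), \qquad
X'_i := (Q^N, U_i^N, X_i^N, F_i).
\]
Each measurement acts on a system of one sender only. Hence $(U'_1,X'_1)$ and
$(U'_2,X'_2)$ are independent given $Q'$. For the same reason, given
$X'_1 = x'_1$ and $X'_2 = x'_2$, the input to $\chan^{\otimes N}$ is a product
$\theta_{x'_1}^{A_1^N} \otimes \theta_{x'_2}^{A_2^N}$, whose factors are
described in Figure~\ref{fig:encoding}. Values of probability zero are
discarded. We may therefore define a ccqq-IC
\[
\chan' : (x'_1,x'_2) \mapsto
\chan^{\otimes N}(\theta_{x'_1} \otimes \theta_{x'_2}).
\]
The senders prepare the states $\theta_{x'_i}$ directly. The systems $K_i$
serve only to define these states, and no receiver ever holds them.

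\begin{figure}[!ht]
\begin{center}
\begin{tabular}{l p{12cm}}
\hline \hline
\multicolumn{2}{c}{{\bf Construction of the code}} \\
\hline \\
{\bf Letters:} &
For $x'_i = (q^N,u_i^N,x_i^N,f_i)$, let $\theta_{x'_i}$ be the state left on
$A_i^N$ when the system $K_i^N$ of
$\bigotimes_{t=1}^N \phi_{q_t u_{i,t} x_{i,t}}$ is measured and the outcome
is $f_i$. \\ \\
{\bf Codebook:} &
Use the code of Fact~\ref{fact:sen} for $\chan'$, with time sharing variable
$Q'$, common variables $U'_i$ and input variables $X'_i$. \\ \\
{\bf Sending:} &
For each letter $x'_i$ of her codeword, sender~$i$ feeds $\theta_{x'_i}$ into
$N$ uses of $\chan$. \\ \\
\hline \hline
\end{tabular}
\end{center}
\caption{Encoding for the coherent Han-Kobayashi region.}
\label{fig:encoding}
\end{figure}

The measurements commute with the channel. So the state on which
Fact~\ref{fact:sen} is evaluated for $\chan'$ is exactly $\rho^{\otimes N}$
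after the two measurements. Since $X'_i$ determines $U'_i$, the four right
hand sides of (\ref{eq:cmg}) for $\chan'$ are obtained by subtracting
\[
H(B_i^N | X'_iU'_jQ') = H(B_i^N | U_i^NU_j^NX_i^NQ^NF_iF_j)
\]
from, respectively,
\[
H(B_i^N | U_i^NU_j^NQ^NF_iF_j), \quad
H(B_i^N | U_j^NQ^NF_j), \quad
H(B_i^N | U_i^NQ^NF_i), \quad
H(B_i^N | Q^N).
\]
In each of these five entropies, $F_l$ appears exactly when $U_l^N$ does. By
Lemma~\ref{lem:two}, each is within $N\delta$ of $N h_i(C)$ for the
corresponding list $C$. Thus each right hand side of (\ref{eq:cmg}) for
$\chan'$ is at least $N$ times the corresponding right hand side of
(\ref{eq:coh}), minus $2N\delta$.

Replace each of the four rates $R$ by $N\max\{R - 2\delta, 0\}$. The new rates
satisfy (\ref{eq:cmg}) for $\chan'$. Indeed, if all the new rates in an
inequality are zero, it holds because mutual information is nonnegative.
Otherwise its left hand side is at most $N$ times the old one, minus
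$2N\delta$. One use of $\chan'$ costs $N$ uses of $\chan$, so
Fact~\ref{fact:sen} gives a point of $\cC$ within $4\delta$ of
$(R_{1c} + R_{1p},\, R_{2c} + R_{2p})$ in each coordinate. Letting
$\delta \to 0$, and recalling that $\cC$ is closed and convex, we arrive at
our main result.
\begin{theorem}
\label{thm:main}
For every finite dimensional memoryless interference channel with two quantum
inputs and two quantum outputs, the coherent Han-Kobayashi region defined by
(\ref{eq:coh}) is achievable without shared entanglement, and it contains the
Han-Kobayashi region:
\[
\RHK \subseteq \Rcoh \subseteq \cC.
\]
\end{theorem}

\paragraph{When the auxiliary systems matter:}
Adjoining $K_S$ lowers an entropy exactly when $H(K_S|B_iCQ) < 0$, that is,
when there is positive coherent information from $K_S$ to receiver~$i$. If
both inputs are classical, then for each value of $CQ$ the state is separable
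between $B_i$ and $K_1K_2$. Every minimum is then attained at
$S = \emptyset$, and $\Rcoh = \RHK$.

\paragraph{A silent second sender:}
Take $Q$, $U_1$, $U_2$, $X_2$ and $K_1$ to be trivial. Then
Theorem~\ref{thm:main} lets sender~1 transmit at any rate up to
$\min\{I(X_1 : B_1K_2),\, H(B_1) - H(B_1K_2|X_1)\}$. This is the classical
rate, at quantum rate zero, in the pentagon form of the multiple access region
of Yard, Hayden and Devetak~\cite{yhd}. Theorem~\ref{thm:main} combines this
effect with rate splitting, for both senders and both receivers at once.

\section{The capacity region of cross-modulated channels}
\label{sec:capacity}
In this section the input of sender~$i$ consists of a quantum system $A_i$
and a classical element $g_i$ of a finite group $G_i$. We call the channel
\emph{cross-modulated} if it acts as follows for $i = 1,2$.
\begin{enumerate}
\item It measures $A_i$ using operators $E_{i,z}$ from $A_i$ to a system
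$L_i$, one operator for each outcome $z$, with
$\sum_z E_{i,z}^\dagger E_{i,z} = \id$. The outcome is called $Z_i$.

\item If $Z_i = z$, it applies $W_{i,z}(g_j)$ to $L_i$, where $W_{i,z}$ is a
projective unitary representation of $G_j$. It also prepares a system $Y_i$
in a state $\tau_{i,z}$.

\item Receiver~$i$ gets $B_i := Y_iZ_jL_j$.
\end{enumerate}
The operators, representations and states are arbitrary.

For each sender choose an ensemble of pure states $\phi_{u_i}^{K_iA_i}$,
labelled by $U_i$. Let $g_1, g_2$ be uniform, with $U_1, U_2, g_1, g_2$
independent. On the output state define
\[
\alpha_i := I(U_i : Y_i), \qquad
\beta_i := \min\{H(L_i|Z_iU_i),\, H(L_iK_i|Z_iU_i)\}.
\]
Both numbers depend only on the ensemble of sender~$i$. We shall prove that
the capacity region is the union, over all pairs of ensembles, of the
rectangles
\begin{equation}
\label{eq:rect}
0 \leq R_1 \leq \alpha_1 + \beta_2, \qquad 0 \leq R_2 \leq \alpha_2 + \beta_1.
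\end{equation}

We may take $\dim K_i = \dim A_i$, since $K_i$ only purifies the input for
each $u_i$. The pair $(\alpha_i,\beta_i)$ is determined by the average input
state together with $H(Y_i|U_i)$, $H(L_i|Z_iU_i)$ and $H(L_iK_i|Z_iU_i)$.
These three entropies are averages of continuous functions of
$\phi_{u_i}^{A_i}$. By Carath\'eodory's theorem, $(\dim A_i)^2 + 3$ values of
$U_i$ suffice. In particular the union of the rectangles is compact.

\subsection{The inner bound}
In (\ref{eq:state}) take $Q$ trivial and $X_i := g_i$. The systems
$U_iK_iY_i$ are in a product state with $X_iU_jK_jZ_jL_j$. Given $U_i$, the
state of $K_iY_i$ is separable, so adjoining $K_i$ never lowers an entropy of
receiver~$i$. Given $X_i$, $U_j$ and $Z_j$, the state of $L_jK_j$ is pure.
Also, $X_i$ is independent of $U_jZ_j$. Therefore
\begin{align*}
h_i(U_iU_jX_i) &= H(Y_i|U_i) + H(Z_j|U_j), \\
h_i(U_iU_j) &= H(Y_i|U_i) + H(Z_j|U_j) + \beta_j, &
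h_i(U_i) &= H(Y_i|U_i) + H(Z_jL_j), \\
h_i(U_j) &= H(Y_i) + H(Z_j|U_j) + \beta_j, &
h_i(\emptyset) &= H(Y_i) + H(Z_jL_j).
\end{align*}
The right hand sides of (\ref{eq:coh}) are thus $\beta_j$,
$\alpha_i + \beta_j$, $\gamma_j$ and $\alpha_i + \gamma_j$, where
\[
\gamma_j := I(U_j : Z_j) + H(L_j|Z_j) \geq \alpha_j + \beta_j.
\]
The inequality holds because $Y_j$ is prepared from $Z_j$, and conditioning on
$U_j$ does not increase entropy. So $R_{ic} := \alpha_i$ and
$R_{ip} := \beta_j$ satisfy (\ref{eq:coh}), as do all smaller nonnegative
rates. Hence every rectangle (\ref{eq:rect}) lies in $\Rcoh$.

\subsection{The outer bound}
Consider any code of length $n$, with arbitrarily entangled codewords. After
the classical inputs have been measured, each codeword of sender~$i$ is a
mixture of terms, each consisting of a string $g_i^n$ and a pure state on
$A_i^n$. Let the random variable $J_i$ record the message and the term that
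occurs. Then $J_iY_i^n$ is independent of $J_jZ_j^n$, and so
\begin{align}
I(M_i : B_i^n)
&\leq I(J_i : Y_i^nZ_j^nL_j^nJ_j) \nonumber \\
&= I(J_i : Y_i^n) + I(J_i : L_j^n | Y_i^nZ_j^nJ_j) \nonumber \\
&\leq I(J_i : Y_i^n) + H(L_j^n | Z_j^nJ_j). \label{eq:split}
\end{align}
The last step uses that $L_j^n$ is pure given $J_i$, $J_j$ and $Z_j^n$. It now
suffices to find, for each sender separately, an ensemble such that
\begin{equation}
\label{eq:goal}
I(J : Y^n) \leq n\alpha \qquad \mbox{and} \qquad H(L^n|Z^nJ) \leq n\beta.
\end{equation}
We have dropped the index of the sender. Until the end of the argument,
subscripts denote channel uses, and $Z^{t-1} := Z_1 \ldots Z_{t-1}$.

Given $Z^n = z^n$, apply to each $L_t$ a further unitary $W_{z_t}(g'_t)$,
where the $g'_t$ are independent and uniform in the group $G$ of the other
sender. This does not decrease $H(L^n|Z^nJ)$, by concavity. Since $W_z$ is a
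projective representation, the result is the same as if the other sender had
used independent uniform group elements. We may therefore assume that she
did. Her action on $L_t$ is then implemented by the isometry
\[
\ket{v} \mapsto |G|^{-1/2} \sum_{g \in G} W_{z_t}(g)\ket{v} \otimes
\ket{g}^{\Gamma_t},
\]
where $\Gamma_t$ is an environment system. Given $Z^n$ and $J$, the state of
$L^n\Gamma^n$ is pure.

We choose the auxiliary variable as in Gallager's converse for degraded
broadcast channels~\cite{gallager}. Let $U := (t, J, Z^{t-1})$, with $t$
uniform on $\{1,\ldots,n\}$. Let $\phi_u^{KA}$ purify the state of the input
$A_t$ conditioned on $J$ and $Z^{t-1}$. Feeding this state to the channel
reproduces the conditional state of $Z_tY_tL_t\Gamma_t$. Since $Y^{t-1}$ is
prepared from $Z^{t-1}$, data processing gives
\[
H(Y^n|J) = \sum_t H(Y_t | Y^{t-1}J) \geq \sum_t H(Y_t | Z^{t-1}J) = nH(Y|U).
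\]
Also $H(Y^n) \leq nH(Y)$ by subadditivity and concavity. This proves the first
part of (\ref{eq:goal}). For the second part we bound the same entropy in two
ways:
\begin{align*}
H(L^n|Z^nJ) &\leq \sum_t H(L_t | Z_tZ^{t-1}J) = nH(L|ZU), \\
H(L^n|Z^nJ) = H(\Gamma^n|Z^nJ)
&\leq \sum_t H(\Gamma_t | Z_tZ^{t-1}J) = nH(\Gamma|ZU) = nH(LK|ZU).
\end{align*}
The final equality holds because $KL\Gamma$ is pure given $Z$ and $U$. This
proves (\ref{eq:goal}).

By (\ref{eq:fano}), (\ref{eq:split}) and (\ref{eq:goal}), every achievable
pair lies within $o(1)$ of a rectangle (\ref{eq:rect}). The union of the
rectangles is closed, so it contains $\cC$. Together with
Theorem~\ref{thm:main}, this determines the capacity region.
\begin{theorem}
\label{thm:capacity}
For every cross-modulated channel, $\cC = \Rcoh$. This region is the union of
the rectangles (\ref{eq:rect}), and it suffices to take $\dim K_i = \dim A_i$
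and at most $(\dim A_i)^2 + 3$ values of $U_i$.
\end{theorem}

\subsection{A channel on which no block length suffices}
The following example is a randomised version of the dense coding examples
of~\cite{ch,kmwy}, in which the second sender also has a message of her own.
Fix $d \geq 2$ and $0 < p < 1/2$. Sender~1 inputs a pair
$(a,b) \in \mathbb{Z}_d^2$, and sender~2 inputs a $d$-dimensional system, or
qudit. With probability $p$ the qudit is left alone. With probability $p$ it
is modulated by $P(a,b)$. With probability $1-2p$ it is measured in the
standard basis. Both receivers learn which case occurred and any measurement
outcome, and receiver~1 also gets the qudit.

This channel is cross-modulated, with $A_1$ and $G_2$ trivial and $Y_2 = Z_2$.
The operators $E_{2,z}$ are $\sqrt{p}\,\id$, $\sqrt{p}\,\id$ and
$\sqrt{1-2p}\,\ketbra{l}$ for $l \in \mathbb{Z}_d$. Let
$s := H(A_2|U_2) \in [0, \log d]$ be the average entropy of the input states.
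In the three cases, the entropy of $L_2$ given $Z_2U_2$ is $s$, $\log d$ and
$0$, while that of $L_2K_2$ is $0$, $s + \log d$ and $0$. Hence
$\beta_2 = p(\log d + s)$. Dephasing does not decrease entropy, so
$\alpha_2 \leq (1-2p)(\log d - s)$. Equality holds for the uniform ensemble of
cyclic shifts of a diagonal state with entropy $s$. As
$\alpha_1 = \beta_1 = 0$, the capacity region consists of the nonnegative
pairs with
\begin{equation}
\label{eq:trapezium}
R_2 \leq (1-2p)\log d, \qquad \frac{R_1}{p} + \frac{R_2}{1-2p} \leq 2\log d.
\end{equation}

To bound $\chi_k$, condition on $Z_2^k$, which is independent of the input of
sender~1. Suppose that $t$ qudits are modulated and $r$ are left alone. Only
$t$ input pairs of sender~1 affect the output, and all but $t+r$ qudits are in
known basis states. So the mutual information is at most
$\min\{2t, t+r\}\log d$. Averaging gives
\[
\frac{\chi_k}{k} \leq \left(2p - \frac{\E[\max\{t-r,0\}]}{k}\right)\log d.
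\]
The expectation is positive for every $k$, and it equals $p$ when $k = 1$.
Lemma~\ref{lem:product} now yields the following.
\begin{theorem}
\label{thm:finite}
For $d \geq 2$ and $0 < p < 1/2$, the channel above has $\cC = \Rcoh$ given by
(\ref{eq:trapezium}). This region contains the point $(2p\log d, 0)$, which
lies in no $\cC_k$, and hence in no $k$-letter Han-Kobayashi region. Every
point of $\RHK$ has $R_1 \leq p\log d$.
\end{theorem}

\section{An unbounded gap over the Han-Kobayashi inner bound}
\label{sec:gap}
We now add noise to the modulation, so that it is almost invisible without
entanglement. Let $d$ be an odd prime. For $x \in \mathbb{Z}_d$ define the
qudit channel
\[
\cN_x(\sigma) := \frac{1}{d} \sum_{a \in \mathbb{Z}_d}
P(a, a^2+x)\,\sigma\,P(a, a^2+x)^\dagger .
\]
The idea of hiding a state with a small-bias set of Weyl operators, and the
purity calculation that goes with it, are due to Ambainis and
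Smith~\cite{as}.

Fix $0 < p \leq 1/2$. In the interference channel $\chan_{d,p}$, sender~$i$
inputs a classical symbol $x_i \in \mathbb{Z}_d$ and a qudit $A_i$.
Receiver~$i$ gets the qudit $A_j$ of the other sender, after one of three
things has happened to it:
\begin{enumerate}
\item with probability $p$, it is left alone;
\item with probability $p$, it is modulated by $\cN_{x_i}$;
\item with probability $1-2p$, it is completely dephased in the standard
basis.
\end{enumerate}
He also gets a classical flag saying which case occurred. The flags of the
two receivers are independent. We compute $\cC$ and $\Rcoh$ first, and then
bound $\cC_k$.

Given $M_j$ and the flags, the output $B_i^n$ depends on sender~$i$ only
through her symbols at the modulated positions. On average there are $pn$ such
positions. So (\ref{eq:fano}) gives $R_i \leq p\log d$ throughout $\cC$.

For the inner bound, take $Q$, $U_1$ and $U_2$ constant in (\ref{eq:state}).
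Let $X_i := x_i$ be uniform, and let $K_iA_i$ be maximally entangled. The
system $K_i$ is in a product state with $X_iB_iK_j$, so it plays no role in
$h_i$. Write $\eta$ for the entropy of a flag. In all three cases the output
qudit is maximally mixed, so
\[
H(B_i) = H(B_i|X_i) = \eta + \log d.
\]
Jointly with $K_j$, the qudit has entropy $0$ in the first case and $\log d$
in the third. In the second case, given $x_i$, the joint state is a uniform
mixture of $d$ orthogonal maximally entangled states. Averaged over $x_i$ it
is maximally mixed, because $(a, a^2+x_i)$ is then uniform on
$\mathbb{Z}_d^2$. Therefore
\[
H(B_iK_j) = \eta + \log d, \qquad H(B_iK_j|X_i) = \eta + (1-p)\log d.
\]
Every right hand side of (\ref{eq:coh}) thus equals $p\log d$. Taking
$R_{1c} = R_{2c} = 0$ shows that $[0, p\log d]^2 \subseteq \Rcoh$.

It remains to bound $\chi_k$. The key estimate concerns several modulated
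qudits that may be entangled with each other.
\begin{lemma}
\label{lem:hide}
For every state $\sigma$ on $t$ qudits and all
$y_1,\ldots,y_t \in \mathbb{Z}_d$, the state
$\sigma' := (\cN_{y_1} \otimes \cdots \otimes \cN_{y_t})(\sigma)$ has entropy
at least $t(\log d - 1)$.
\end{lemma}
\begin{proof}
We have $P(a,b)P(u,v)P(a,b)^\dagger = \omega^{bu-av}P(u,v)$. So $\cN_y$
multiplies $P(u,v)$ by $d^{-1}\sum_a \omega^{(a^2+y)u - av}$. If $u \neq 0$,
this is a normalised quadratic Gauss sum, of modulus $d^{-1/2}$. If $u = 0$
and $v \neq 0$, it vanishes. Expand $\sigma$ in tensor products $P$ of Weyl
operators, and group them by the set $S$ of positions at which they are not
the identity. Then
\[
\Tr[\sigma'^2]
\leq d^{-t} \sum_{S \subseteq \{1,\ldots,t\}} d^{-|S|}
\sum_{P:\, \mathrm{supp}(P) = S} |\Tr[\sigma P]|^2
\leq d^{-t} \sum_{S} \Tr[(\sigma^S)^2]
\leq (2/d)^t .
\]
The second inequality holds because the sum of $|\Tr[\sigma P]|^2$ over all
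$P$ supported inside $S$ equals $d^{|S|}\Tr[(\sigma^S)^2]$. Finally,
$H(\sigma') \geq -\log \Tr[\sigma'^2]$.
\end{proof}

Consider $k$ uses of the channel, with any ensemble for sender~1 and any fixed
state for sender~2. Condition on the flags of receiver~1. Suppose that $t$
qudits are modulated and $r$ are left alone.

If $r \geq 1$, we use the trivial bound $t\log d \leq tr\log d$ on the mutual
information. If $r = 0$, we also condition on the values of the dephased
qudits, which are classical and independent of sender~1. The other $t$ input
qudits are then in a state that does not depend on sender~1. By
Lemma~\ref{lem:hide}, every possible output on them has entropy at least
$t\log d - t$, while the average output has entropy at most $t\log d$. So the
mutual information is at most $t$.

In both cases the mutual information is at most $t + tr\log d$. Since
$\E[t] = kp$ and $\E[tr] = k(k-1)p^2$, we get
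\[
\frac{\chi_k}{k} \leq p + (k-1)p^2\log d .
\]
By Lemma~\ref{lem:product} and symmetry, this bounds both rates in $\cC_k$.
Given $c > 0$, we may set $p := c/\log d$ for any odd prime $d \geq 2^{2c}$.
The bound then becomes $c(1 + (k-1)c)/\log d$, which tends to zero as $d$
grows. This completes the proof of the separation.
\begin{theorem}
\label{thm:gap}
For every odd prime $d$, every $0 < p \leq 1/2$ and every $k \geq 1$, the
channel $\chan_{d,p}$ satisfies
\[
\Rcoh = \cC = [0,\, p\log d]^2, \qquad
\frac{1}{k}\RHK(\chan_{d,p}^{\otimes k}) \subseteq \cC_k \subseteq
[0,\, p + (k-1)p^2\log d]^2 .
\]
In particular, for $p = 1/2$ we have $\Rcoh = [0, \frac{1}{2}\log d]^2$ and
$\RHK \subseteq [0,\frac{1}{2}]^2$. Moreover, for every $k$ and all
$c, \epsilon > 0$, there are $d$ and $p$ such that $\Rcoh = [0,c]^2$ and
$\cC_l \subseteq [0,\epsilon]^2$ for all $l \leq k$.
\end{theorem}

\section{Discussion and open problems}
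\label{sec:discussion}
Giving the common messages quantum auxiliary systems enlarges the
Han-Kobayashi inner bound while keeping its single-letter form. The enlarged
region is optimal for cross-modulated channels, and on suitable channels it
exceeds any prescribed finite-letter extension of the old region by any
prescribed factor. The new ingredient lies entirely in the encoding. The
receivers can still use Sen's sequential decoders, applied to the channel
$\chan'$ of Section~\ref{sec:main}.

We do not claim that $\Rcoh$ is the capacity region of every channel, and it
gives nothing new for classical inputs. We also have no general bound on the
sizes of the auxiliary systems. Any fixed sizes give a valid inner bound, and
$\dim K_i = \dim A_i$ was enough for all our capacity results. Whether bounded
sizes always suffice is open.

Two further questions are suggested by the proofs. We chose the measurements
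of $K_1$ and $K_2$ without relating them to each other. Would related
measurements, for instance ones built from the same stabiliser code, lead to a
larger single-letter region? Also, our converse uses that each receiver sees
the other sender's measurement outcome. It would be interesting to find the
capacity region when he sees only part of it.

\end{document}
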